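# EXACT FEATURE LEARNING DYNAMICS OF SIGREG VIA A SINGLE SIGN CHANGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under the SIGReg regularizer of LeJEPA, the eigenvalues of the embedding covariance emerge one at a time, overshoot, and then shrink. A recent analysis explains this by an engine-brake ODE for a proxy, the BHEP statistic. We prove the mechanism for SIGReg itself, for linear encoders with Gaussian views in every embedding dimension $d\ge2$. SIGReg is an integral of determinants against a weight that changes sign once. This gives an exact engine-brake ODE with a unique target eigenvalue, for arbitrary weights. For the regularizer alone, the target and the engine strictly decrease with the number $m$ of learned features, and have orders $d/m$ and $1/(dm)$. We then determine the whole gradient-flow trajectory from a small unaligned initialization of scale $\varepsilon$. It is a staircase whose jumps occur at explicit multiples of $\log(1/\varepsilon)$, up to a bounded error. This remains true with an unsaturated invariance term ordered compatibly with the input variances. For an arbitrary invariance term we identify the final spectrum.

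## 1 INTRODUCTION

Self-supervised learning needs a safeguard against collapse. LeJEPA (Balestriero & LeCun, 2025) uses SIGReg, which compares random one-dimensional projections of the embeddings with a standard Gaussian. Since each projection mixes all coordinates, the features do not evolve independently.

Our starting point is *Understanding Feature Learning Dynamics of SIGReg via BHEP Statistics* (Anonymous, 2026), cited below as [U]. Its Theorem 1 replaces SIGReg by BHEP, assumes aligned weights and a saturated invariance term, and obtains

$$\dot\lambda_k=2\sigma_k^2\lambda_k\,u_k\,[\alpha-\beta\lambda_k].$$

Here $\alpha$ is the engine, $\beta$ is the brake, and $T=\alpha/\beta$ is the target.

Three questions remain open there. First, no such equation is given for SIGReg, and for its approximation MMD-Gauss the target at a general state is only shown to exist. Second, the decrease of the engine and target is proved for MMD-Gauss in the limit $d\to\infty$, with computer assistance, and only checked numerically for SIGReg. Third, these statements concern a ladder of equilibria, and the trajectory is not shown to follow that ladder.

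We answer all three. Our contributions are:

- **An exact ODE without a proxy.** SIGReg, MMD-Gauss and BHEP each have one engine, one brake and one target (Theorem 1). Theorem 1 of [U] is the case of a weight with two atoms.
- **The ladder in every dimension.** The SIGReg engine and target strictly decrease, with bounds that match up to absolute constants (Theorem 2). The proof needs no computer.
- **The two phases along the trajectory.** From a generic small initialization the flow visits each rung in turn, at times that we compute (Theorem 3).
- **The surviving features.** For any invariance term, a single system of equations gives the number and levels of the survivors (Theorem 4). Such a prediction is left to future work in Appendix K.1 of [U].

## 2 RELATED WORK

**Learning dynamics in self-supervised learning.** Simon et al. (2023) describe stepwise learning for linearized Barlow Twins, whose aligned modes decouple. Saddle-to-saddle dynamics in linear models are studied by Gidel et al. (2019), Li et al. (2021), Jacot et al. (2021) and Martin et al. (2026). For linear LeJEPA, Senge (2026, §10.37.3) reports the early-phase growth rates and the structure of the critical points, and claims that minimizers order features by invariance cost. We treat every later phase and prove that each plateau is unique.

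**Isotropic Gaussian regularization.** Zimmermann et al. (2025) express SIGReg as a kernel discrepancy. Liu et al. (2026) expand it near the identity, and Kang et al. (2026) find the optimal covariance for its finite-batch expectation. Alon et al. (2021) study the MMD landscape of a rank-one Gaussian covariance model.

**Borrowed tools.** The factor $\rho_k$ for unaligned weights comes from Appendix K.4 of [U]. The bracket notation, the derivatives along the ladder, and the use of a correlation inequality in our Appendix D follow its Appendix Q. The determinant integral is an instance of the formulas for Dirichlet averages (Carlson, 1977), and arguments from one sign change are classical (Karlin, 1968). Bounding a logarithmic derivative through its Riccati equation is a known technique for special functions (see Segura, 2011).

## 3 SIGREG WITHOUT A PROXY

### 3.1 PRELIMINARY: THE THREE OBJECTIVES

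We use the population losses and normalizations of [U], for an embedding with law $\mathcal N(0,C)$ on $\mathbb R^d$.

**Definition 1 (Objectives).** *With $\xi$ uniform on the unit sphere,*

$$L_{\rm SIGReg}(C)=\mathbb E\,h(\xi^\top C\xi),\qquad h(v)=(1+2v)^{-1/2}-2(2+v)^{-1/2}+3^{-1/2}.$$

*For $b>0$, let*

$$L_b(C)=\det(I+2bC)^{-1/2}-2\det\big((1+b)I+bC\big)^{-1/2}+(1+2b)^{-d/2}.$$

*BHEP is $L_{1/d}$. MMD-Gauss is $\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-t}L_{2st}\,dt$, where $s=2/(2d-3)$.*

Throughout, $d\ge2$ ($d\ge3$ for MMD-Gauss) and $N=d/2+1$.

### 3.2 A DETERMINANT INTEGRAL WITH ONE SIGN CHANGE

**Lemma 1 (Representation).** *Each objective has the form*

$$L(C)=L_\infty+\int P(z)\,w(dz),\qquad P(z)=\det(zI+C)^{-1/2},\tag{1}$$

*where $w$ is a signed measure on $(0,\infty)$ and, for some $z_0>0$, the measure $(z_0-z)w(dz)$ is nonnegative and nonzero (proof in Appendix A).*

For SIGReg, with $c_d=1/\mathrm B(\frac{d-1}2,\frac12)$,

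$$w(dz)=c_d\Big[2^{-1/2}\big(z-\tfrac12\big)^{\frac{d-3}2}\mathbf 1_{z>1/2}-2(z-2)^{\frac{d-3}2}\mathbf 1_{z>2}\Big]dz.\tag{2}$$

Here $z_0=2$ for $d\le3$, and $z_0=\frac12+\frac32\big(1-2^{-3/(d-3)}\big)^{-1}$ for $d\ge4$. For BHEP,

$$w=(d/2)^{d/2}\delta_{d/2}-2d^{d/2}\delta_{d+1},\qquad z_0=d+1.\tag{3}$$

Write $z_*$ for the left end of the support, so $z_*=\frac12$ for SIGReg and $z_*=\frac d2$ for BHEP.

**Assumptions for dynamics analysis.** Each view has law $\mathcal N(0,\Sigma)$ on $\mathbb R^D$, with $D\ge d$, and $\Sigma$ has eigenvalues $\sigma_1^2\ge\dots\ge\sigma_D^2>0$. The encoder $W\in\mathbb R^{D\times d}$ gives $C=W^\top\Sigma W$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. We study

$$\dot W=-\nabla\mathcal L(W),\qquad \mathcal L(W)=L(W^\top\Sigma W)+\tfrac12\operatorname{tr}(W^\top AW),\qquad A\succeq0.\tag{4}$$

The second term is the invariance loss. In the notation of [U], $A=4C_A/d$ for augmentation covariance $C_A$, and saturated invariance means $A=0$.

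## 4 LEARNING DYNAMICS OF SIGREG

Section 4.1 gives the ODE, and Section 4.2 its equilibria. Section 4.3 shows that training passes through them. Section 4.4 treats the final state.

### 4.1 CLOSED-FORM DERIVATION

**Definition 2 (Force and engine).** *At a state $C$, the force at level $x\ge0$ and the engine are*

$$F(x)=\int\frac{P(z)}{z+x}\,w(dz),\qquad \alpha=F(0).$$

The state, and hence $P$, is held fixed as $x$ varies.

**Theorem 1 (Eigenvalue ODE).** *For any of the three objectives and any solution of (4), a simple eigenvalue $\lambda_k>0$ with unit eigenvector $h_k$ satisfies*

$$\dot\lambda_k=2\lambda_k\big[\rho_kF(\lambda_k)-a_k\big],$$

*where $\rho_k=\|\Sigma Wh_k\|^2/\lambda_k\in[\sigma_D^2,\sigma_1^2]$ and $a_k=h_k^\top W^\top\Sigma AWh_k/\lambda_k$.*

*On the region $\mathcal R=\{W:\mathcal L<L_\infty,\ \alpha>0\}$, the force has exactly one root $T>0$, and*

$$\dot\lambda_k=\underbrace{2\rho_k}_{\text{Local force}}\lambda_k\ \underbrace{u_k\,[\alpha-\beta\lambda_k]}_{\text{Global force}}\ -\underbrace{2a_k\lambda_k}_{\text{Invariance}},\qquad \beta=\frac\alpha T,\tag{5}$$

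$$u_k=\int\frac{\mu(dz)}{(1+\lambda_k/z_0)(1+\lambda_k/z)}\in(0,1].$$

*The probability measure $\mu(dz)\propto\frac{(z_0-z)P(z)}{z(z+T)}w(dz)$ is common to all features. The region $\mathcal R$ contains a neighborhood of $W=0$. It is forward invariant whenever $A$ commutes with $\Sigma$ (proof in Appendix B).*

For BHEP, $\mu=\delta_{d/2}$, so $u_k=[(1+\frac{2}{d}\lambda_k)(1+\frac1{d+1}\lambda_k)]^{-1}$. With aligned weights and $A=0$ we have $\rho_k=\sigma_k^2$ and $a_k=0$, and (5) becomes Theorem 1 of [U]. For the other two objectives, $u_k$ is an average of factors of the same shape.

From here on, the objective is SIGReg or BHEP.

### 4.2 THE EQUILIBRIUM LADDER

The remaining results rest on the following estimate.

**Lemma 2 (Trace bound).** *If $F(\lambda_{\max})\ge0$, then $\operatorname{tr}C<1.3\,d$ for SIGReg and $\operatorname{tr}C<3d$ for BHEP. In both cases $\operatorname{tr}C<2(z_0+z_*)$ (proof in Appendix C).*

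Let $A=0$. On rung $m\ge1$ of the ladder, $m$ eigenvalues equal a level $T_m>0$ with $F(T_m)=0$, and the others vanish. Rung $0$ is $C=0$. Let $\alpha_m$ be the engine on rung $m$, and let $\beta_m=\alpha_m/T_m$.

**Theorem 2 (Monotone ladder).** *For every $d\ge2$, each rung exists and is unique, and*

$$T_1>T_2>\dots>T_d=1,\qquad \alpha_0>\alpha_1>\dots>\alpha_d>0.$$

*For SIGReg and $1\le m<d$,*

$$\frac{d+2}{m+2}<T_m<\frac{1.3\,d}{m},\qquad \frac1{81}\le d(d+2)\beta_m\le12,$$

*and consequently $\frac1{81\,d(m+2)}<\alpha_m<\frac{16}{m(d+2)}$ (proof in Appendix D).*

Thus the brake varies by at most an absolute constant factor, while the engine and the target each fall by a factor of order $d$.

### 4.3 TWO PHASES ALONG THE TRAJECTORY

We now restore the invariance term. Let $\nu_1\le\dots\le\nu_D$ be the eigenvalues of $\tilde A=\Sigma^{-1/2}A\Sigma^{-1/2}$.

**Proposition 1 (Plateaus).** *For each $0\le m\le d$ there is exactly one spectrum $\lambda^{(m)}\in[0,\infty)^m\times\{0\}^{d-m}$ whose force satisfies*

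$$F(\lambda_i)\le\nu_i\quad\text{for all }i\le m,\qquad\text{with equality when }\lambda_i>0.\tag{6}$$

*Let $\alpha_m$ be its engine, and let $r$ be the first $m$ for which $m=d$ or $\alpha_m\le\nu_{m+1}$. For $m\le r$, the vector $\lambda^{(m)}$ is nonincreasing and has exactly $m$ positive entries. Moreover $\lambda^{(d)}=\lambda^{(r)}$ (proof in Appendix E).*

For $A=0$ these are the rungs of Theorem 2, and $r=d$.

Call $(\Sigma,A)$ *ordered* if the top $d$ eigenvalues of $\Sigma$ are simple and, in a common orthonormal basis, $\Sigma=\operatorname{diag}(\sigma_i^2)$ and $\tilde A=\operatorname{diag}(\nu_i)$. This says that higher-variance features have no larger relative augmentation. It allows $A=0$ and isotropic augmentation $A=aI$ of any strength. Define $\tau_0=0$ and

$$\tau_{m+1}=\tau_m+\frac{\sigma_{m+1}^{-2}-\sigma_m^{-2}+(\nu_{m+1}-\nu_m)\tau_m}{\alpha_m-\nu_{m+1}},\qquad 0\le m<r,\tag{7}$$

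with the conventions $\sigma_0^{-2}=\nu_0=0$.

**Theorem 3 (The whole trajectory).** *Let $(\Sigma,A)$ be ordered. Let $W(0)=\varepsilon W_0$, where the first $r$ rows of $W_0$ in the common basis are linearly independent. Put $\ell=\log(1/\varepsilon)$. There are $K,c>0$ such that, for all small $\varepsilon$,*

$$\|\lambda(t)-\lambda^{(m)}\|\le K\big(e^{-c(t-\tau_m\ell)}+e^{-c(\tau_{m+1}\ell-t)}\big)\quad\text{for }m<r,\ \ \tau_m\ell\le t\le\tau_{m+1}\ell,$$

$$\|\lambda(t)-\lambda^{(r)}\|\le K\big(e^{-c(t-\tau_r\ell)}+\varepsilon^c\big)\quad\text{for }t\ge\tau_r\ell$$

*(proof in Appendix F).*

A Gaussian $W_0$ meets the hypothesis almost surely. For SIGReg with $A=0$, Theorems 2 and 3 give the two phases described in [U].

**Phase 1: explosion.** The first eigenvalue emerges at time

$$\frac{d\,\ell}{2(1-2^{-3/2})\sigma_1^2}+O(1).$$

It rises to $T_1>(d+2)/3$, although its final value is $1$.

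**Phase 2: shrinking and stepwise delay.** The $k$-th eigenvalue visits the levels $T_k>T_{k+1}>\dots>T_d=1$ in that order, so every feature except the last overshoots. Plateau $m$ lasts

$$\frac{\sigma_{m+1}^{-2}-\sigma_m^{-2}}{\alpha_m}\,\ell+O(1).$$

Since $\alpha_0$ has order $1/d$ and $\alpha_m$ has order $1/(dm)$, the coupling lengthens the $m$-th wait by a factor of order $m$. The waits increase with $m$ whenever the increments of $\sigma_m^{-2}$ are nondecreasing.

### 4.4 ASYMPTOTIC CONVERGENCE

The final state needs no relation between $\Sigma$ and $A$.

**Theorem 4 (Survivors).** *Let $\Sigma\succ0$ and $A\succeq0$ be arbitrary. For almost every $W(0)$ with $\mathcal L(W(0))<L_\infty$, the flow converges to a global minimizer of $\mathcal L$, and $\lambda(t)\to\lambda^{(r)}$ (proof in Appendix G).*

Exactly $r$ features survive, and their levels solve $F(\lambda_i)=\nu_i$.

## 5 COMPARISON WITH REPORTED NUMERICS

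We ran no experiments. As a consistency check, the SIGReg values in Table 4 of [U], for $d=128$, give:

| $m$ | 1 | 2 | 8 | 32 | 96 | Theorem 2 |
|---|---|---|---|---|---|---|
| $mT_m/d$ | 1.043 | 1.088 | 1.046 | 1.011 | 1.001 | below $1.3$ |
| $d(d+2)\beta_m$ | 0.40 | 0.42 | 0.42 | 0.40 | 0.40 | in $[1/81,\,12]$ |

The constant $1.3$ is within 20% of the largest tabulated value. The bounds on the brake have the right order but are loose.

## 6 CONCLUSIONS, LIMITATIONS, AND FUTURE WORK

The engine-brake structure follows from one sign change in the weight $w$, a property that SIGReg shares with its proxy. Together with a trace bound, it determines the ladder and the trajectory.

We keep the linear encoder, Gaussian views, population loss and gradient flow of [U]. Theorem 2 concerns $A=0$, and we do not prove that the plateau levels decrease when $A\ne0$. Theorem 3 needs an ordered pair, and its constants $K,c$ depend on $d,\Sigma,A,W_0$. For MMD-Gauss we prove only Theorem 1. A natural next question is the schedule for unordered pairs, where a learned feature may later be removed.

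## A TRANSFORMATION OF THE OBJECTIVES INTO DETERMINANT INTEGRALS

We prove Lemma 1. We also check that $L(0)<L_\infty$ and that the engine $\alpha_0$ at $C=0$ is positive.

**SIGReg.** The Beta integral gives, for $b>0$ and $v\ge0$,

$$(b+v)^{-1/2}=c_d\int_b^\infty(z-b)^{\frac{d-3}2}(z+v)^{-d/2}dz.$$

Hence $h(v)=3^{-1/2}+\int(z+v)^{-d/2}w(dz)$, with $w$ as in (2). For $M\succ0$, evaluating $\int e^{-x^\top Mx}dx$ in polar coordinates gives $\mathbb E(\xi^\top M\xi)^{-d/2}=(\det M)^{-1/2}$. Taking $M=zI+C$ proves (1).

The density (2) is positive on $(\frac12,2)$. For $z>2$ it has the sign of

$$2^{-3/2}-\Big(\frac{z-2}{z-1/2}\Big)^{\frac{d-3}2}.$$

This is negative for $d\le3$. For $d\ge4$ it decreases and vanishes at the stated $z_0$.

Differentiating the formula for $h$ gives

$$\int(z+v)^{-N}w(dz)=\tfrac2d\,g(v),\qquad g(v)=(1+2v)^{-3/2}-(2+v)^{-3/2}.\tag{8}$$

In particular $\alpha_0=\frac2d(1-2^{-3/2})>0$. Also $L(0)-L_\infty=1-\sqrt2<0$.

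**BHEP.** With $y=1/b$, the loss $L_b$ has the form (1) with weight $(y/2)^{d/2}\delta_{y/2}-2y^{d/2}\delta_{y+1}$. Taking $y=d$ gives (3). For $L_b$ we have $\alpha_0=2b(1-(1+b)^{-N})>0$ and $L(0)-L_\infty\le1-2e^{-bd/2}$. The last bound is negative at $b=1/d$.

**MMD-Gauss.** Put $\kappa=1/(2s)$. The mixing density of $y=1/b$ is $\varrho(y)=\sqrt{\kappa/\pi}\,y^{-3/2}e^{-\kappa/y}$. So $w$ has density

$$2z^{d/2}\varrho(2z)-2(z-1)^{d/2}\varrho(z-1)\mathbf 1_{z>1}.$$

For $z>1$, the ratio of the second term to the first is

$$2^{3/2}(1-1/z)^{\frac{d-3}2}\exp\Big(\frac\kappa{2z}-\frac\kappa{z-1}\Big).$$

For $d\ge3$ it increases strictly from $0$ to $2^{3/2}$, which gives $z_0$. Averaging the statements for $L_b$ gives $\alpha_0>0$ and $L(0)-L_\infty\le1-2(1+sd)^{-1/2}<0$, since $sd\le2$. ∎

In all cases $\int z^{-d/2-j}|w|(dz)<\infty$ for every $j\ge0$, which justifies differentiation under the integral sign. By dominated convergence, $L(C)\to L_\infty$ as $\|C\|\to\infty$. Sublevel sets of $\mathcal L$ at levels below $L_\infty$ are therefore compact.

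We will use the following consequence of Lemma 1. If $k>0$ and $\psi$ is nonincreasing, then $(\psi-\psi(z_0))k\,w\ge0$, so

$$\int\psi k\,dw\ge\psi(z_0)\int k\,dw.\tag{9}$$

## B DERIVING THE CLOSED-FORM LEARNING DYNAMICS

**The ODE.** By (1), $-2\nabla L(C)=\int P(z)(zI+C)^{-1}w(dz)$. This is the matrix $F(C)$ obtained by applying the force to the eigenvalues of $C$. Hence $\dot W=\Sigma WF(C)-AW$. For any unit eigenvector $h_k$ with $\lambda_k>0$,

$$h_k^\top\dot Ch_k=2h_k^\top W^\top\Sigma\dot Wh_k=2\lambda_k[\rho_kF(\lambda_k)-a_k].\tag{10}$$

The left side equals $\dot\lambda_k$ when $\lambda_k$ is simple. It vanishes when $\lambda_k=0$, because then $Wh_k=0$. The number $\rho_k$ is the Rayleigh quotient of $\Sigma$ at $\Sigma^{1/2}Wh_k$, which gives its range.

**The target.** Let $\eta(dz)=(z_0-z)P(z)w(dz)\ge0$. Then

$$G(x):=(z_0+x)F(x)=L(C)-L_\infty+\int\frac{\eta(dz)}{z+x}.$$

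So $G'<0$, and $G(x)\to L(C)-L_\infty$ as $x\to\infty$. Since $G'=F+(z_0+x)F'$, at every state:

$$\text{if }F(x)\ge0,\text{ then }F>0\text{ on }[0,x)\text{ and }F'<0\text{ on }[0,x].\tag{11}$$

On $\mathcal R$ we have $G(0)>0$ and $L\le\mathcal L<L_\infty$, so $G$ has exactly one root $T$. Subtracting $G(T)=0$ gives

$$F(x)=(T-x)\int\frac{\eta(dz)}{(z_0+x)(z+x)(z+T)}.$$

Setting $x=0$ shows that $\beta=\int\eta(dz)/(z_0z(z+T))$. Normalizing this integrand gives $\mu$ and (5).

**The region.** By Appendix A, the open set $\mathcal R$ contains $0$. Suppose that $A$ commutes with $\Sigma$, so that $a_k\ge0$. Since $\mathcal L$ is nonincreasing, a solution can leave $\mathcal R$ only through $\alpha=0$. Differentiating $\alpha$ and using (10),

$$\dot\alpha=-\frac12\sum_kh_k^\top\dot Ch_k\int\frac{P(z)\,w(dz)}{z(z+\lambda_k)}=-\sum_{\lambda_k>0}\big(\alpha-F(\lambda_k)\big)\big(\rho_kF(\lambda_k)-a_k\big).$$

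If $\alpha=0$, then $C\ne0$ and $F<0$ on $(0,\infty)$, so $\dot\alpha>0$. This cannot happen at a first exit time. ∎

## C THE TRACE BOUND

### C.1 REDUCTION TO TWO LEVELS

Define

$$\Phi(\theta;T)=\int(1+T/z)^{-\theta}z^{-N}w(dz).$$

If $m$ eigenvalues equal $T$ and the rest vanish, then with $\theta=m/2+1$ we have $F(T)=\Phi(\theta;T)$ and $F(0)=\Phi(\theta-1;T)$. We allow all real $m\in[1,d]$.

The quantity $((z_0+T)/(z+T))^\theta$ decreases in $T$ for $z<z_0$ and increases for $z>z_0$. So $(z_0+T)^\theta\Phi(\theta;T)$ strictly decreases in $T$. It is positive at $T=0$. Sections C.2 and C.3 prove

$$\Phi(\theta;\gamma d/m)<0,\qquad\gamma=1.3\text{ for SIGReg},\quad\gamma=3\text{ for BHEP}.\tag{12}$$

Hence $\Phi(\theta;\cdot)$ has a unique root $T(\theta)$, and $mT(\theta)<\gamma d$.

Now take any spectrum with $M=\lambda_{\max}>0$ and $F(M)\ge0$. Put $m=\operatorname{tr}C/M\in[1,d]$ and

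$$\psi(z)=(z+M)^{-m/2}z^{-(d-m)/2}/P(z).$$

Convexity of $x\mapsto1/(z+x)$ on $[0,M]$ gives

$$2(\log\psi)'=\sum_i\frac1{z+\lambda_i}-\frac m{z+M}-\frac{d-m}z\le0.$$

By (9), $\Phi(\theta;M)\ge\psi(z_0)F(M)\ge0$. Thus $M\le T(\theta)$, and $\operatorname{tr}C=mM<\gamma d$.

It remains to check that $\gamma d\le2(z_0+z_*)$. For BHEP the right side is $3d+2$. For SIGReg it is $5$ when $d\le3$, it is $38/7$ when $d=4$, and it exceeds $6.6$ when $d=5$. For $d\ge6$, the inequality $(1-e^{-x})^{-1}\ge\frac1x+\frac12$ gives

$$2z_0+1\ge\tfrac72+\frac{d-3}{\log2}\ge\tfrac72+1.44(d-3)\ge1.3\,d.$$

So Lemma 2 follows from (12).

### C.2 PROOF OF (12) FOR BHEP

By (3), $\Phi(\theta;T)<0$ is equivalent to

$$(m+2)\log\frac{1+2T/d}{1+T/(d+1)}>(d+2)\log(1+1/d).$$

At $T=3d/m$ the fraction exceeds $1+3/(m+3)$. We use $\frac{2x}{2+x}\le\log(1+x)\le\frac x{\sqrt{1+x}}$ for $x\ge0$. The left side is at least $\frac{6(m+2)}{2m+9}\ge\frac{18}{11}$. The right side is at most $\frac{d+2}{\sqrt{d(d+1)}}\le\frac4{\sqrt6}<\frac{18}{11}$.

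### C.3 PROOF OF (12) FOR SIGREG

For $m=d$, (8) gives $\Phi=\frac2dg(1.3)<0$. Let $m<d$ and $B\sim\mathrm{Beta}(\theta,N-\theta)$. Euler's integral gives $\mathbb E(1+xB)^{-p}={}_2F_1(p,\theta;N;-x)$, which equals $(1+x)^{-\theta}$ for $p=N$. By (8),

$$\tfrac d2\Phi(\theta;T)=\mathbb E\,g(TB)=H(2T)-2^{-3/2}H(T/2),\qquad H(x)={}_2F_1(\tfrac32,\theta;N;-x).\tag{13}$$

Put $y=mx/d$, $\mathcal D=x\frac d{dx}=y\frac d{dy}$ and $\chi=-\mathcal DH/H$. Then (12) is equivalent to

$$\int_{13/20}^{13/5}\chi\,\frac{dy}y>\frac32\log2.\tag{14}$$

**The Riccati equation.** The hypergeometric equation is $\mathcal D(\mathcal D+N-1)H+x(\mathcal D+\frac32)(\mathcal D+\theta)H=0$. Dividing it by $H$ gives

$$(1+x)\mathcal D\chi=x(\tfrac32-\chi)(\theta-\chi)-\chi(N-1-\chi).$$

Dividing again by $d/2$, this reads $\mathcal S[\chi]=0$, where

$$\mathcal S[\varphi]=\frac2d(\mathcal D\varphi-\varphi^2)+\frac{2y}m\Big[\mathcal D\varphi-(\tfrac32-\varphi)(1-\varphi)\Big]-y(\tfrac32-\varphi)+\varphi.$$

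**A subsolution.** With $p=21/20$, set

$$\varphi(y)=\frac{3y}{2(1+y)}\quad(y\le\tfrac23),\qquad\varphi(y)=\frac{py}{y+1/2}\quad(y\ge\tfrac23).$$

Both expressions equal $3/5$ at $y=2/3$. We claim that $\mathcal S[\varphi]\le0$ on each piece.

On the first piece, $\mathcal D\varphi=\varphi(1-\frac23\varphi)$ and $y(\frac32-\varphi)=\varphi$. Hence

$$\mathcal S[\varphi]=\big(\tfrac2d-\tfrac2m\big)\varphi\big(1-\tfrac53\varphi\big)\le0.$$

On the second piece, $\mathcal D\varphi=\varphi(1-\varphi/p)$ and $\varphi/y=2(p-\varphi)$. The first term of $\mathcal S$ is $\frac2d\varphi(1-\frac{41}{21}\varphi)$, which is negative because $\varphi\ge3/5$. The rest is affine in $2/m\in[0,2]$, so it suffices to check the endpoints.

- At $2/m=0$, we need $\varphi\le3y/(2+2y)$. This is equivalent to $y\ge2/3$.
- At $2/m=2$, we need $2\mathcal D\varphi+\varphi/y\le2(\frac32-\varphi)^2$. This is $\frac{41}{21}\varphi^2-3\varphi+\frac65\ge0$, which holds because the discriminant is $-13/35$.

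**Comparison.** As $x\to0$, we have $\chi\sim\frac32\frac{m+2}{d+2}x$ and $\varphi\sim\frac32\frac mdx$. So $\chi>\varphi$ near $0$. The coefficient of $\mathcal D\varphi$ in $\mathcal S$ is positive. Subtracting $\mathcal S[\varphi]\le0$ from $\mathcal S[\chi]=0$ therefore gives $(\chi-\varphi)'\ge k(y)(\chi-\varphi)$, with $k$ locally bounded on $(0,\infty)$. Thus $\chi\ge\varphi$ everywhere, and the integral in (14) is at least

$$\frac32\log\frac{100}{99}+\frac{21}{20}\log\frac{93}{35}>1.5\times0.01+1.05\times0.977>1.04>\frac32\log2.\qquad∎$$

## D MONOTONE DECREASE OF THE ENGINE AND THE TARGET

We prove Theorem 2. Section C.1 gives existence and uniqueness of the rungs, and the upper bound on $T_m$. Substitution in (8) or (3) gives $T_d=1$.

### D.1 BRACKET FORM

For $\theta\in[\frac32,N]$, write $T=T(\theta)$ and $\alpha=\Phi(\theta-1;T)$. Put $a=\log(1+T/z)$ and $a_0=\log(1+T/z_0)$, and define

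$$\langle f\rangle=\int f\,e^{-\theta a}z^{-N}w(dz).$$

Then $\langle1\rangle=0$ and $\alpha=\langle e^a\rangle$. Since $a-a_0$ has the sign of $z_0-z$, Lemma 1 gives

$$\alpha=\langle e^a-e^{a_0}\rangle>0,\qquad R:=\langle e^{-a_0}-e^{-a}\rangle>0.$$

For the same reason, $\mathbf E[f]=\langle f\cdot(e^{-a_0}-e^{-a})\rangle/R$ is the expectation under a probability measure.

Let $\phi(a)=(a-a_0)/(e^{-a_0}-e^{-a})$. Its reciprocal is the mean of $e^{-x}$ between $a_0$ and $a$. So $\phi$ is increasing, and $1<\phi\le1+T/z_*$ on the support. Therefore

$$\zeta:=\langle a\rangle/R=\mathbf E[\phi]\in(1,\,1+T/z_*].$$

### D.2 THE TARGET

At the root, $\partial_\theta\Phi=-\langle a\rangle$ and $T\partial_T\Phi=-\theta R$. The implicit function theorem gives $T'/T=-\zeta/\theta<-1/\theta$. So $\theta T$ strictly decreases, and hence so does $T$. Comparing with $\theta=N$ gives $T_m>(d+2)/(m+2)$ for $m<d$.

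### D.3 THE ENGINE

The chain rule gives $\alpha'=-\langle ae^a\rangle+\zeta(1-1/\theta)\alpha$. Both $\phi$ and $e^a$ increase with $a$, so Chebyshev's correlation inequality yields

$$\langle(a-a_0)e^a\rangle=R\,\mathbf E[\phi e^a]\ge R\,\zeta\,\mathbf E[e^a]=\zeta e^{-a_0}\alpha.$$

Hence

$$\frac{\alpha'}\alpha\le-a_0+\zeta\,\frac{(\theta-1)T-z_0}{\theta(z_0+T)}.$$

If $(\theta-1)T\le z_0$, this is negative. Otherwise, Appendix C gives $0<(\theta-1)T-z_0\le z_*$, and so

$$\zeta\big((\theta-1)T-z_0\big)\le z_*+T\le z_0+T<\theta T.$$

In this case $\alpha'/\alpha<-\log(1+T/z_0)+T/(z_0+T)<0$. This proves $\alpha_1>\dots>\alpha_d$.

For the first step, apply (9) with $\psi=-(1+T_1/z)^{-1/2}$ and $k=z^{-N}$. It gives $\alpha_1\le(1+T_1/z_0)^{-1/2}\alpha_0<\alpha_0$.

### D.4 THE BRAKE OF SIGREG

Let $m<d$ and $B'\sim\mathrm{Beta}(\theta,N+1-\theta)$. Euler's integral and the derivative of (8) give

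$$\beta_m=\frac{F(0)-F(T)}T=\int(1+T/z)^{-\theta}z^{-N-1}w(dz)=\frac4{d(d+2)}\mathbb E[-g'(TB')].$$

The upper bound follows from $-g'\le3$. For the lower bound, use the identity

$$-g'(v)=\frac{3g(v)}{2(2+v)}+\frac92\,\omega(v),\qquad\omega(v)=(1+2v)^{-5/2}(2+v)^{-1}.$$

The law of $B'$ is that of $B$ reweighted by $1-B$. The function $b\mapsto g(Tb)$ changes sign once, from positive to negative, and $\mathbb E\,g(TB)=0$ by (13). Since $(1-b)/(2+Tb)$ decreases, the argument for (9) shows that the first term has nonnegative expectation at $v=TB'$.

The function $\omega$ is convex and decreasing, and $\mathbb E[TB']=T(m+2)/(d+4)<4$. Jensen's inequality gives $d(d+2)\beta_m\ge18\,\omega(4)=1/81$. ∎

## E UNIQUENESS OF THE PLATEAUS

**Lemma 3 (Local convexity).** *If $F(\lambda_{\max})\ge0$, the Hessian of $L$ at $C$ is positive definite on symmetric matrices.*

*Proof.* Take $C$ diagonal and put $M=\lambda_{\max}$. Differentiating (1) twice in a symmetric direction $X$ gives

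$$4\nabla^2L[X,X]=\int PQ\,dw+2\sum_{i\ne j}X_{ij}^2\int\frac{P\,dw}{(z+\lambda_i)(z+\lambda_j)},$$

$$Q(z)=\Big(\sum_i\frac{X_{ii}}{z+\lambda_i}\Big)^2+2\sum_i\frac{X_{ii}^2}{(z+\lambda_i)^2}.$$

Each integral in the sum over $i\neq j$ is minus a divided difference of $F$ on $[0,M]$, so it is positive by (11). It remains to show $\int PQ\,dw>0$ when the diagonal of $X$ is nonzero.

Put $J(z)=(z+M)Q(z)$. We claim that

$$J(z)>J(z')\qquad\text{whenever }0<z<z'\text{ and }\operatorname{tr}C\le2(z+z').\tag{15}$$

Define

$$x_i=\frac{X_{ii}}{z+\lambda_i},\quad S=\sum_ix_i,\quad p_i=\frac{\lambda_i}{z'+\lambda_i},\quad p=\frac M{z'+M},\quad\delta_0=\frac z{z'},$$

$$\delta_i=\frac{z+\lambda_i}{z'+\lambda_i}=\delta_0+(1-\delta_0)p_i,\qquad\delta=\frac{z+M}{z'+M}=\delta_0+(1-\delta_0)p.$$

Then (15) says that $(\sum\delta_ix_i)^2+2\sum\delta_i^2x_i^2<\delta(S^2+2\sum x_i^2)$. Since $\delta_i^2\le\delta\delta_i$, it suffices to prove

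$$\Big(\delta_0S+\sum_i(\delta_i-\delta_0)x_i\Big)^2<\delta\Big(S^2+2\sum_i(1-\delta_i)x_i^2\Big).$$

This follows from Cauchy–Schwarz, because

$$\delta_0^2+\sum_i\frac{(\delta_i-\delta_0)^2}{2(1-\delta_i)}=\delta_0^2+(1-\delta_0)\sum_i\frac{p_i\lambda_i}{2z'}\le\delta_0^2+(1-\delta_0)p(1+\delta_0)<\delta_0^2+(1-\delta_0)(p+\delta_0)=\delta.$$

By Lemma 2, (15) applies to $z_0$ paired with any other point of $[z_*,\infty)$. So $J(z)-J(z_0)$ has the sign of $z_0-z$ there, and $\int PQ\,dw>J(z_0)F(M)\ge0$. ∎

**Proof of Proposition 1.** Put $\mathcal E(\lambda)=L(\operatorname{diag}\lambda)+\frac12\sum_{i\le d}\nu_i\lambda_i$. Since $2\partial_i\mathcal E=\nu_i-F(\lambda_i)$, conditions (6) are the first-order conditions for minimizing $\mathcal E$ on $[0,\infty)^m\times\{0\}$.

Every solution has $F(\lambda_{\max})\ge0$. For $\lambda=0$ this is $\alpha_0>0$. Fix $M>2(z_0+z_*)$. By Lemma 2, all solutions lie in the box $[0,M]^m$. A first-order point of $\mathcal E$ on the box cannot have $\lambda_i=M$, since then $F(M)\ge\nu_i\ge0$, contradicting Lemma 2. So the solutions are exactly the fixed points of

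$$\Psi(\lambda)=\operatorname{proj}_{[0,M]^m}\big(\lambda-\eta\nabla\mathcal E(\lambda)\big).$$

For a small step $\eta>0$, we have $\mathcal E(\Psi\lambda)\le\mathcal E(\lambda)-\|\Psi\lambda-\lambda\|^2/(2\eta)$. Hence every orbit accumulates at a fixed point. By Lemma 3, $\Psi$ is a contraction near each fixed point. So every orbit converges, and the basins are open. They partition a connected box, so there is exactly one fixed point. As $M$ is arbitrarily large, $\lambda^{(m)}$ is the unique minimizer on the orthant. Write $E_m=\mathcal E(\lambda^{(m)})$.

For $m<r$, the point $\lambda^{(m)}$ violates (6) at $i=m+1$. Thus $E_{m+1}<E_m$, which forces $\lambda^{(m+1)}_{m+1}>0$. By (11), $\alpha_{m+1}>\nu_{m+1}\ge\nu_i$ for $i\le m+1$, so none of these coordinates vanishes. They are nonincreasing, again by (11). Finally, $\lambda^{(r)}$ satisfies (6) for all $i\le d$, so it equals $\lambda^{(d)}$. ∎

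We record two consequences. Put $U=\Sigma^{1/2}W$, so that $\mathcal L=L(U^\top U)+\frac12\operatorname{tr}(\tilde AUU^\top)$. Von Neumann's trace inequality gives $\operatorname{tr}(\tilde AUU^\top)\ge\sum_i\nu_i\lambda_i$. Hence

$$\mathcal L\ge\mathcal E(\lambda),\qquad\text{and}\qquad\mathcal L\ge E_m\ \text{ if }\operatorname{rank}U\le m.\tag{16}$$

Next, Taylor expansion at $\lambda^{(r)}$ using (6) and Lemma 3, together with uniqueness and compactness, gives

$$\mathcal E(\lambda)-E_r\ge c\|\lambda-\lambda^{(r)}\|^2\quad\text{on bounded subsets of }[0,\infty)^d.\tag{17}$$

## F FULL DERIVATION OF THE TRAJECTORY

We prove Theorem 3. Constants $K,c>0$ may change from line to line and never depend on $\varepsilon$.

Let $U_j\in\mathbb R^d$ be the rows of $U$, written as columns. The flow is

$$\dot U_j=\sigma_j^2\big(F(C)-\nu_jI\big)U_j,\qquad\dot{\mathcal L}=-\sum_j\sigma_j^{-2}\|\dot U_j\|^2.\tag{18}$$

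For small $\varepsilon$, it stays in $\mathcal R$ and in a fixed compact set.

### F.1 ENVELOPES FOR THE ROWS

Put $\mathcal A(t)=\int_0^t\alpha$, and write $U_j=x_jy_j$ with

$$x_j(t)=\varepsilon\exp\big(\sigma_j^2(\mathcal A(t)-\nu_jt)\big).$$

Then $\dot y_j=-\sigma_j^2(\alpha I-F(C))y_j$. Since $G$ decreases and $\alpha>0$, we have $F(x)\le\alpha$ for $x\ge0$. So $\|y_j\|$ is nonincreasing, and $\|U_j\|\le Kx_j$. The ordering of the $\nu_j$ gives

$$x_j\le\varepsilon^{1-\sigma_j^2/\sigma_k^2}\,x_k^{\sigma_j^2/\sigma_k^2}\qquad(j\ge k).\tag{19}$$

### F.2 THE SYSTEM OF THE FIRST $m$ ROWS

For $V\in\mathbb R^{m\times d}$, let $\mathcal L_m(V)$ be the loss when $V$ forms the first $m$ rows of $U$ and the other rows vanish. Let $\Lambda_m=\operatorname{diag}(\lambda_1^{(m)},\dots,\lambda_m^{(m)})$.

**Lemma 4.** *Let $1\le m\le r$ and $b>0$. The set $\{\mathcal L_m\le E_{m-1}-b\}$ is compact and consists of matrices of rank $m$. On it,*

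$$c\|VV^\top-\Lambda_m\|^2\le\mathcal L_m(V)-E_m\le K\|\nabla\mathcal L_m(V)\|^2.$$

*Proof.* Compactness follows from $E_{m-1}\le L(0)<L_\infty$, and the rank from (16).

Write $\mathcal L_m(V)=f(\Gamma)$, where $\Gamma=VV^\top$ and $f(\Gamma)=L(\Gamma\oplus0)+\frac12\sum_i\nu_i\Gamma_{ii}$. Then $\nabla\mathcal L_m=2\nabla f(\Gamma)V$, so $\|\nabla\mathcal L_m\|\ge c\|\nabla f\|$ on the set.

If $\nabla f=0$, then $F(\Gamma)=\operatorname{diag}(\nu_1,\dots,\nu_m)$. By (11), $F$ is injective where it is nonnegative. So $\Gamma$ is diagonal, and it equals $\Lambda_m$ by Proposition 1. In particular, $\mathcal L_m$ attains its minimum $E_m$ only where $\Gamma=\Lambda_m$. Both inequalities hold near $\Gamma=\Lambda_m$ by Lemma 3, and elsewhere by compactness. ∎

Now let $V(t)$ be the first $m$ rows of the actual solution. Let $\Pi_m$ be the orthogonal projection onto $\ker V$, and put

$$q=\sum_{j>m}\|U_j\|^2,\qquad\Delta=\mathcal L_m(V)-E_m\ge0.$$

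Suppose that $\mathcal L\le E_{m-1}-2b$ on a time interval. We claim that, if $q$ stays below a small constant depending on $b$, then on that interval

$$\dot\Delta\le-c\Delta+Kq^2,\qquad\|\lambda-\lambda^{(m)}\|+|\alpha-\alpha_m|\le K(\sqrt\Delta+q),\qquad\Big\|\frac d{dt}(\Pi_my_j)\Big\|\le Kq.\tag{20}$$

Indeed, $C=V^\top V+O(q)$ and $\mathcal L=\mathcal L_m(V)+O(q)$, so Lemma 4 applies to $V$. The map $C\mapsto F(C)=-2\nabla L(C)$ is Lipschitz. Hence

$$\dot V=-\operatorname{diag}(\sigma_1^2,\dots,\sigma_m^2)\nabla\mathcal L_m(V)+O(q).$$

Together with Lemma 4, this gives the first estimate. The second follows from Lemma 4 and Weyl's inequality.

For the third, note that at the state $V^\top V$ the force matrix acts on $\ker V$ as multiplication by the engine. So $\Pi_m(\alpha I-F(C))=O(q)$. With (18) and $V\Pi_m=0$, this gives $\dot V\Pi_m=O(q)$. The pseudoinverse $V^+$ is bounded by Lemma 4, so

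$$\dot\Pi_m=-V^+\dot V\Pi_m-(V^+\dot V\Pi_m)^\top=O(q).$$

The equation for $\dot y_j$ completes the claim. For $m=0$, (20) holds with $\Delta=0$ and $\Pi_0=I$, without any condition on the loss.

### F.3 INDUCTION OVER THE FEATURES

For $0\le m\le r$ and small $\varepsilon$, we construct times $t_m$ and constants $b_m>0$ with the following properties.

1. $t_m=\tau_m\ell+O(1)$ and $\mathcal A(t_m)=\nu_mt_m+\sigma_m^{-2}\ell+O(1)$.
2. $x_j(t_m)\le\varepsilon^{b_m}$ for $j>m$.
3. If $m\ge1$, then $\mathcal L(t_m)\le E_{m-1}-2b_m$.
4. If $m<r$, the matrix with columns $\Pi_my_j(t_m)$, $m<j\le r$, has least singular value at least $b_m$.

For $m=0$, take $t_0=0$. Property 4 is then the hypothesis on $W_0$.

Assume the properties for some $m<r$. For a small constant $\delta\in(0,1)$, let $t_{m+1}$ be the first time after $t_m$ at which $x_{m+1}=\delta$. Until $\delta$ is fixed below, $K$ and $c$ do not depend on it.

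**The plateau.** Before $t_{m+1}$, (19) gives $q\le K\delta^2$ when $\varepsilon<\delta$. So (20) applies, and $\Delta\le Ke^{-c(t-t_m)}+K\delta^4$. For small $\delta$ it follows that, after a bounded time,

$$\frac d{dt}\log x_{m+1}=\sigma_{m+1}^2(\alpha-\nu_{m+1})\ge\tfrac12\sigma_{m+1}^2(\alpha_m-\nu_{m+1})>0.$$

This derivative is also bounded in absolute value at all times. Hence $t_{m+1}$ is finite, $t_{m+1}-t_m\to\infty$ by property 2, and

$$x_{m+1}(t)\le K\delta e^{-c(t_{m+1}-t)}\quad\text{on }[t_m,t_{m+1}].\tag{21}$$

By (19), $q\le K\delta^2e^{-c(t_{m+1}-t)}$. Integrating (20) with this bound gives

$$\sqrt\Delta+q+\|\lambda-\lambda^{(m)}\|+|\alpha-\alpha_m|\le K\big(e^{-c(t-t_m)}+e^{-c(t_{m+1}-t)}\big).\tag{22}$$

**Independence.** Over this interval, each $\Pi_my_j$ moves by at most $K\int q\le K\delta^2$. Fix $\delta$ so small that the matrix in property 4 still has least singular value at least $b_m/2$ at $t_{m+1}$. At that time $\|y_{m+1}\|\ge b_m/2$. Also, for any coefficients $k=(k_j)_{m+1<j\le r}$,

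$$\Big\|\Pi_{m+1}\sum_jk_jy_j\Big\|=\min_{k'\in\mathbb R}\Big\|\Pi_m\Big(k'y_{m+1}+\sum_jk_jy_j\Big)\Big\|\ge\frac{b_m}2\|k\|.$$

This is property 4 for $m+1$. Property 2 follows from (19) and the simplicity of the top eigenvalues.

**The drop in loss.** By (22), the loss at the midpoint of $[t_m,t_{m+1}]$ is $E_m+o(1)$. We have $\|U_{m+1}(t_{m+1})\|\ge\delta b_m/2$. By (21), there is a constant $R$ with $\|U_{m+1}(t_{m+1}-R)\|\le\delta b_m/4$. By (18) and Cauchy–Schwarz, the loss falls by at least $(\delta b_m/4)^2/(\sigma_{m+1}^2R)$ during these last $R$ units of time. They lie after the midpoint for small $\varepsilon$, so property 3 follows.

**The jump time.** By the definition of $t_{m+1}$,

$$\mathcal A(t_{m+1})=\nu_{m+1}t_{m+1}+\sigma_{m+1}^{-2}\ell+O(1).$$

By (22), $\mathcal A(t_{m+1})-\mathcal A(t_m)=\alpha_m(t_{m+1}-t_m)+O(1)$. Combining these with property 1 for $m$ gives

$$(\alpha_m-\nu_{m+1})(t_{m+1}-t_m)=(\sigma_{m+1}^{-2}-\sigma_m^{-2})\ell+(\nu_{m+1}-\nu_m)t_m+O(1).$$

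By (7), property 1 holds for $m+1$. This closes the induction.

The first bound of Theorem 3 is (22). Replacing $t_m$ by $\tau_m\ell$ changes only $K$, because the spectrum is bounded.

### F.4 THE LAST PLATEAU

By property 2 and the boundedness of the growth rates, there is $b>0$ with $q\le K\varepsilon^b$ on $[t_r,t_r+b\ell]$. On this interval, (20) gives the second bound of Theorem 3. At its end, (20) also gives $\mathcal L\le E_r+K\varepsilon^c$. The loss never increases, so (16) and (17) give $\|\lambda(t)-\lambda^{(r)}\|\le K\varepsilon^{c/2}$ at all later times. ∎

## G CONVERGENCE FOR AN ARBITRARY INVARIANCE TERM

We prove Theorem 4 using two published results.

- A bounded gradient trajectory of a real-analytic function converges to a critical point (Łojasiewicz, 1984).
- Let a $C^1$ map of Euclidean space have an everywhere invertible differential. The set of points whose iterates converge to a fixed point at which the differential has an eigenvalue of modulus above $1$ has measure zero (Lee et al., 2019).

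Since $z_*>0$, the loss is analytic in $W$ and $F(C)$ is bounded. So the flow is complete, and its time-one map is a diffeomorphism. Trajectories with $\mathcal L<L_\infty$ are bounded. Almost every such trajectory therefore converges to a critical point with positive semidefinite Hessian.

At such a point, write the singular value decomposition $U=\sum_{k\le m}\sqrt{\lambda_k}\,p_kh_k^\top$, with all $\lambda_k>0$. Criticality reads $UF(C)=\tilde AU$, so $\tilde Ap_k=F(\lambda_k)p_k$.

Let $p$ be a unit eigenvector of $\tilde A$ orthogonal to all the $p_k$, with eigenvalue $\nu$. Replacing $p_k$ by $p_k\cos t+p\sin t$ preserves $C$ and changes the loss by $\frac12\lambda_k(\nu-F(\lambda_k))\sin^2t$. Hence $\nu\ge F(\lambda_k)$. After relabeling, $F(\lambda_k)=\nu_k$ for $k\le m$.

If $m<d$, choose such a $p$ with eigenvalue $\nu_{m+1}$, and a unit vector $h\in\ker C$. Adding $t\,ph^\top$ to $U$ changes the loss by $\frac12(\nu_{m+1}-\alpha)t^2+O(t^4)$. Hence $\alpha\le\nu_{m+1}$.

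So (6) holds for all $i\le d$, and Proposition 1 gives $\lambda=\lambda^{(r)}$. The loss equals $E_r$, which is the global minimum by (16). ∎
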